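# Faithfulness is automatic in regular self-exciting causal event models with conjunctive causes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider event logs generated by a Causal Event Model in the sense of Lemeire, Meganck, Zimmermann and Dhollander. A mechanism may require several causes jointly, the causal graph may contain cycles, and event types may be hidden. Algorithms that learn the graph from independencies assume faithfulness. We prove it, under four conditions. The log starts empty and is finite. Every type occurs spontaneously at a positive Poisson rate. Near zero, the delay densities are Hölder continuous and comparable to a power. Every type conditioned on excites itself directly through a single loop, whose delay density is positive at zero. Then, for all parameter values, two event streams are conditionally independent on every initial time interval if and only if they are d-separated. Likewise, local independence holds if and only if δ-separation holds. It follows that, over compact classes of such models, separation can be tested from independent logs with uniformly exponentially small error, against connection by mechanisms of a given minimal strength.

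## 1 Introduction

We study the following problem. A log is a finite sequence of events, each with a type in a finite set $\mathcal D$ and a timestamp in $[0,T]$. Some events are spontaneous. The others are generated by earlier events, acting alone or jointly. Do the independencies between the event streams tell the truth about the causal structure?

Lemeire et al. [1] introduced the Causal Event Model (CEM) for such data, with a learning algorithm called EPC. Their correctness theorem assumes *faithfulness*: every independence is due to a separation in the graph. The same assumption underlies constraint-based causal discovery in general [2]. It is usually defended on the ground that violations are exceptional [3, 4]. But exceptional violations already rule out uniformly consistent inference [5], and near-violations can be common [6].

One might hope that faithfulness follows because events only promote other events. Positivity alone is not enough. Take a Gaussian fork $A\leftarrow C\to B$ with positive coefficients and refactor it in the order $A,B,C$. The result is a complete graph with positive coefficients in which $A$ and $B$ are independent given $C$.

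In a CEM, even the sign of a dependence is not determined by the structure. Let the mechanisms $A\to C$, $B\to C$ and $(A,B)\to C$ have densities $x,y,z$ at lag zero, and let $C$ have spontaneous rate $\mu$. Observing one early $C$ event multiplies the odds ratio between $A$ and $B$ by approximately
$$\frac{\mu(\mu+x+y+z)}{(\mu+x)(\mu+y)} .$$
This can be above, below or equal to one, as in the product synergy of Wellman and Henrion [7]. A larger network has many such contributions, of both signs.

We prove that they never cancel completely, provided that the model is regular and the conditioning types are self-exciting (Definition 1). The self-excitation may be arbitrarily weak. The number of hidden types and the number of causes in a conjunction are arbitrary. The result concerns logs that start empty. It also concerns independence between whole streams, not the first-occurrence statistics of [1].

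The proof conditions on bursts of events. An argument with prime numbers shows that independence given bursts of all lengths forces the inputs of the observed types to split into two almost uncorrelated groups. A positivity argument shows that a connected graph allows no such split.

Section 2 specifies the model and Section 3 the independence relations. Section 4 proves that they coincide with separation. Sections 5 and 6 give the consequences for testing and learning.

## 2 Causal Event Model

We use the following precise form of the model of [1]. There are no events before time $0$. Spontaneous events of type $V$ form a Poisson process of rate $\mu_V$, independently for different types.

There are finitely many *mechanisms*. A mechanism $m$ has a nonempty set $pa(m)\subseteq\mathcal D$ of cause types, an effect type, and a kernel $q_m:[0,\infty)^{pa(m)}\to[0,\infty)$. An *instance* $I$ of $m$ consists of one event of each cause type. If these events have times $\tau_U$, put
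$$q_I(t)=q_m\big((t-\tau_U)_{U\in pa(m)}\big)\quad\text{for }t>\max_U\tau_U,$$
and $q_I(t)=0$ otherwise. Let $Q_I(t)=\int_0^tq_I$. We require $Q_I(\infty)\le1$.

Each instance independently generates at most one event of the effect type, at a time with density $q_I$. We say that the instance is *into* that type. The causal graph $G$ has an edge from each cause type of each mechanism to its effect type.

**Definition 1.** A CEM is *regular* if the following hold.

- **(R1)** Every $\mu_V$ is positive, and the log on $[0,T]$ is almost surely finite.
- **(R2)** Every $q_m$ is bounded and measurable. On some cube $[0,\delta]^{pa(m)}$ it is Hölder continuous, and there are $c>0$ and $\kappa_m\ge0$ such that, on this cube,
$$c\,(\min_U\ell_U)^{\kappa_m}\le q_m(\ell)\le c^{-1}(\max_U\ell_U)^{\kappa_m}.$$

A type $C$ is *self-exciting* if exactly one mechanism has $C$ both as a cause and as its effect, this mechanism is a loop $C\to C$ with no other cause, and its kernel is positive at lag $0$.

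Condition (R2) covers exponential delays, Gaussian delays truncated at zero, and Weibull and Gamma delays of shape at least one.

The log is finite whenever no mechanism has two causes in the strongly connected component of its effect. To see this, treat the components in causal order and condition on the earlier ones. Each event of the current component then belongs to a bounded number of instances into that component. Its expected number of $k$th-generation descendants there is at most $a^k/k!$ for some finite $a$. In particular, cycles may pass through conjunctive mechanisms.

### 2.1 Related work

Faithfulness holds for almost all linear Gaussian [2] and discrete [3] Bayesian networks. Boeken, Forré and Mooij [4] show that it holds on an open dense set in nonparametric classes. Classes with no exceptions are known for undirected graphs, under tree structure [8] or total positivity [9], with additional regularity conditions.

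For event processes, Didelez [10] showed that δ-separation implies local independence. Mogensen and Hansen [11] developed the theory with hidden processes, and Mogensen [12] studied conditions on an independence model that make it faithful.

The closest published work that we know is [13]. There Mogensen proves that the graph of a linear Hawkes process is minimal for the pairwise Markov property. He also conjectures that an open *directed* path always creates local dependence. We treat a different model, with conjunctions and with at most one effect per instance. For it we prove dependence along all connecting walks, including those through colliders.

Three tools are borrowed. Formula (5) is a form of Dobiński's formula. The factorization criterion in Lemma 4 is known from the study of multilinear polynomials [14]. The use of two copies of a system in Lemma 5 is standard for correlation inequalities [15].

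## 3 Independence relationships

### 3.1 Density of a log

Write $dx$ for the measure on finite logs that sums over the number and types of events and integrates over their ordered times. The empty log has mass one. We write $x+x'$ for the union of two logs and $|x|$ for the number of events.

An *explanation* of an event is either "spontaneous", with weight $\mu_V$, or an instance $I$ into its type, with weight $q_I$ evaluated at the time of the event. The density of the log on $[0,t]$ is
$$p_t(x)=\prod_{V\in\mathcal D}L_V(x),\qquad L_V(x)=e^{-\mu_Vt}\sum_\sigma \mathrm{wt}(\sigma)\prod_{\substack{I\text{ into }V\\ \text{not used by }\sigma}}\big(1-Q_I(t)\big).\tag{1}$$
Here $\sigma$ assigns an explanation to every $V$ event and uses no instance twice, and $\mathrm{wt}(\sigma)$ is the product of the weights. The factor $L_V$ involves only $V$ and its parents in $G$.

For $\mathbf O\subseteq\mathcal D$, let $p_t^{\mathbf O}$ be obtained by integrating out the other types. Then $p^{\mathbf O}_t(x+(B,t))$ is the density for the first $\mathbf O$ events to be $x$ and the next one to be $(B,t)$. Its ratio to $p_t^{\mathbf O}(x)$ is the intensity of $B$ given the past of $\mathbf O$ [16].

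### 3.2 Marginal and conditional independence

Fix distinct types $A,B$ and a set $\mathbf S\subseteq\mathcal D\setminus\{A,B\}$. Put $\mathbf O=\{A,B\}\cup\mathbf S$. The marginal relations are the case $\mathbf S=\emptyset$.

**Definition 2.**

- *Symmetric case.* $A\perp\!\!\!\perp B\mid\mathbf S$ means that, for every $t\le T$, the $A$ events and the $B$ events in $[0,t]$ are independent given the $\mathbf S$ events in $[0,t]$.
- *Ordered case.* $A\not\to B\mid\mathbf S$ means that, for some function $\lambda$ and almost every $(t,x)$,
$$p_t^{\mathbf O}(x+(B,t))=\lambda(t,x_{\mathbf S\cup\{B\}})\,p_t^{\mathbf O}(x).$$

The ordered relation is local independence [10]. It says that the past of $A$ does not help to predict $B$ once the pasts of $B$ and $\mathbf S$ are known.

We treat the two cases together. Put $\mathbf Z=\mathbf S$ in the symmetric case and $\mathbf Z=\mathbf S\cup\{B\}$ in the ordered case. Types outside $\mathbf Z$, and their events, are called *free*. Thus $A$ is always free.

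## 4 Connection is equivalent to dependence

### 4.1 Separation in the causal graph

**Definition 3.** A walk from $A$ to $B$ in $G$ is *connecting* if its colliders lie in $\mathbf Z$ and its other inner vertices are free. In the ordered case, its last edge must also point to $B$. If there is no connecting walk, $A$ and $B$ are *separated* by $\mathbf S$.

These are the walk forms of d-separation and δ-separation, respectively [10, 11].

For $V\in\mathbf O$, let $F(V)$ be the set of free types with a directed path to $V$ whose inner vertices are free. A path of length zero is allowed when $V$ is free. Call $V,W\in\mathbf O$ *linked* if $F(V)\cap F(W)\ne\emptyset$.

A *cut* is a partition $\mathbf O=\mathbf O_1\cup\mathbf O_2$ with $A\in\mathbf O_1$ and $B\in\mathbf O_2$. It is *crossed* if some linked pair has one member on each side.

**Lemma 1.** *A connecting walk exists if and only if every cut is crossed.*

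*Proof.* Split a connecting walk at its visits to $\mathbf O$. No piece has an inner collider, so each has the form $V\leftarrow\dots\leftarrow U\to\dots\to W$, where $U$ may equal $V$ or $W$. An edge of the walk points out of $U$, so $U$ is free by Definition 3. Hence the ends of each piece are linked. For any cut, some piece has its ends on different sides.

Conversely, if every cut is crossed, a chain of linked types joins $A$ to $B$. The inner members of a shortest chain lie in $\mathbf S$. Concatenating the directed paths that define the links gives a walk whose colliders are these inner members and whose other inner vertices are free. In the ordered case $B$ is not free, so the last edge points to $B$. ∎

The next theorem is the expected direction, cf. [10].

**Theorem 1.** *In a regular CEM, separation implies the corresponding independence.*

*Proof.* Choose a cut that is not crossed, and put $\mathbf V_i=\mathbf O_i\cup\bigcup_{V\in\mathbf O_i}F(V)$. These two sets are disjoint. Every parent of a type in $\mathbf V_i$ lies in $\mathbf V_i\cup\mathbf Z$. So $\mathbf V_1\cup\mathbf V_2$ is closed under taking parents and forms a CEM of its own.

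Group the factors of (1) for this CEM by side, and integrate out the types outside $\mathbf O$. This gives
$$p_t^{\mathbf O}(x)=\Phi_1(x_A,x_{\mathbf Z})\,\Phi_2(x_B,x_{\mathbf Z}),$$
which proves the symmetric case. In the ordered case, adding $(B,t)$ changes only $L_B$, because the new instances have $Q_I(t)=0$. So only $\Phi_2$ changes, and $\Phi_2$ does not involve $x_A$. ∎

The main result is the converse.

**Theorem 2.** *Consider a regular CEM in which every type in $\mathbf S$ is self-exciting. Then $A\perp\!\!\!\perp B\mid\mathbf S$ holds if and only if $\mathbf S$ d-separates $A$ and $B$. Also, $A\not\to B\mid\mathbf S$ holds if and only if $\mathbf S$ δ-separates $B$ from $A$.*

The proof occupies the rest of this section. Throughout, $K$ is a positive integer and $t$ is small. Implied constants may depend on the model and on $K$, but not on $t$.

While at most $K$ events have occurred, there are boundedly many instances, each with $Q_I(t)\le1/2$. New events therefore arrive at a bounded rate, and
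$$\Pr(\text{more than }K\text{ events in }[0,t])=O(t^{K+1}).\tag{2}$$

### 4.2 Bursts

Write $\mathbf S=\{C_1,\dots,C_r\}$. Let $s_0$ consist of one *initial* event of each type in $\mathbf Z$, all at time $0$, in a fixed order. For $N\in\mathbb N_0^r$, let $s_N$ be $s_0$ followed by a *burst* of $N_1$ events of type $C_1$, then $N_2$ of type $C_2$, and so on, all at time $t$.

For tied times we read (1) as a limit: an event may cause a later one in the given order, at lag zero. Below, $h$ denotes a log of free events in $(0,t)$.

For $C\in\mathbf Z$, define a polynomial from the log $s_N+h$ by
$$R^C(y)=\sum_jR^C_jy^j=\sum_{\sigma_0}\mathrm{wt}(\sigma_0)\prod_{I\ne\sigma_0}\big(1-Q_I(t)+y\,q_I(t)\big).$$
Here $\sigma_0$ runs over the explanations of the initial $C$ event. The product runs over the instances into $C$ formed before the burst of $C$. For $C=B$ in the ordered case, it runs over all instances into $B$.

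An instance containing a burst event has $Q_I(t)=0$, and an instance contains at most one event of each type. Consequently:

- $R_0^C$ is positive and does not depend on $N$.
- $R^C_1$ is a polynomial of degree at most one in each $N_l$.
- $R^{C_l}$ depends on $N$ only through $N_1,\dots,N_{l-1}$.

Let $C=C_l$, let $\mu=\mu_C$, and let $\theta>0$ be the loop kernel at lag zero. Each loop instance fires at most once. An explanation of a burst therefore partitions it into chains, in which each event generates the next through the loop. A chain of length $k$ has weight $\theta^{k-1}$, so chains have exponential generating function $\psi(u)=(e^{\theta u}-1)/\theta$.

The first event of a chain is either spontaneous or generated by an instance formed before the burst. Hence
$$L_C(s_N+h)=e^{-\mu t}\sum_jR^C_j\,w_j(N_l),\tag{3}$$
where
$$\sum_{n\ge0}w_j(n)\frac{u^n}{n!}=\psi(u)^je^{\mu\psi(u)}.\tag{4}$$
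The functions $w_j$ depend only on $\mu$ and $\theta$.

**Lemma 2.** *For all $\mu,\theta>0$, the functions $n\mapsto n^dw_j(n)w_k(n)$, with $d\ge0$ and $0\le j\le k$, are linearly independent on $\mathbb N_0$.*

*Proof.* Let $\pi_i$ be the Poisson probabilities with mean $\mu/\theta$. Then $e^{\mu\psi(u)}=\sum_i\pi_ie^{i\theta u}$. Differentiating $j$ times in $\mu$ gives
$$w_j(n)=\theta^n\sum_{i\ge0}\pi_i\,c_j(i)\,i^n,\tag{5}$$
where $c_j$ is a polynomial of degree exactly $j$.

The symmetrized products $c_j(i)c_k(i')+c_k(i)c_j(i')$, for $j\le k$, are linearly independent. A nontrivial relation would therefore give symmetric polynomials $P_0,\dots,P_D$, with $P_D\ne0$, such that for all $n$
$$\sum_{d=0}^Dn^d\sum_{\nu\ge0}a_{\nu,d}\,\nu^n=0,\qquad a_{\nu,d}=\sum_{ii'=\nu}\pi_i\pi_{i'}P_d(i,i').$$
Multiply by $(-1)^nz^{2n}/(2n)!$ and sum over $n$. The sums converge absolutely, because $2\sqrt{ii'}\le i+i'$ and the Poisson distribution has all exponential moments. We obtain
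$$\sum_{d,\nu}a_{\nu,d}\,\big(\tfrac12z\partial_z\big)^d\cos(z\sqrt\nu)=0 .$$
Dividing by $(z/2)^D$ shows that
$$\sum_\nu a_{\nu,D}\,\nu^{D/2}\cos\big(z\sqrt\nu+D\pi/2\big)\longrightarrow0\qquad(z\to+\infty).$$
This trigonometric series converges absolutely and has distinct frequencies. Averaging it against each of its cosines over long intervals gives $a_{\nu,D}=0$ for every $\nu\ge1$.

Take $\nu=p$ prime. Then $P_D(1,p)=0$. There are infinitely many primes, so $P_D(1,\cdot)$ vanishes identically. Now take $\nu=pp'$ with distinct primes $p,p'$. It follows that $P_D(p,p')=0$ for all such pairs. Hence $P_D=0$, a contradiction. ∎

### 4.3 What independence implies

We attach an *input* $X_V(h)$ to each $V\in\mathbf O$. If $V$ is free, $X_V$ is the number of $V$ events in $h$. If $V\in\mathbf Z$, it is $R_1^V/R_0^V$ at $N=0$. In the latter case,
$$X_V(h)=\text{const}+\sum_{\substack{I\text{ into }V\\ \text{with a free cause}}}\frac{q_I(t)}{1-Q_I(t)},\tag{6}$$
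where the constant does not depend on $h$.

Let $E_t$ be expectation under the probability measure proportional to $p_t(s_0+h)\,dh$ on $\{|h|\le K\}$. Define
$$f(y)=E_t\prod_{V\in\mathbf O}(1+y_VX_V).$$
This polynomial is multi-affine, has $f(0)=1$, and has bounded coefficients as $t\to0$. Subscripts on $f$ denote partial derivatives.

**Lemma 3.** *Under the hypotheses of Theorem 2, suppose that the independence holds. Then, along some sequence $t\to0$, every coefficient of $ff_{AB}-f_Af_B$ is $O(t^{K+1})$.*

*Proof.* Let $g(h)$ be the number of $A$ events, capped at $K$. In the symmetric case, let $g'(h)$ be the number of $B$ events, capped at $K$. In the ordered case, for a log $s$ of $\mathbf Z$ events, let
$$g'(h)=p_t(s+(B,t)+h)/p_t(s+h).$$
Write $\langle\varphi\rangle=\int\varphi(h)p_t(s+h)\,dh$. In both cases, Definition 2 gives
$$\langle gg'\rangle\langle1\rangle-\langle g\rangle\langle g'\rangle=0\quad\text{for almost every }(t,s).\tag{7}$$

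*Step 1: passing to the logs $s_N$.* With $g'$ evaluated at $s=s_N$, put
$$\Delta(N)=\iint_{|h|,|h'|\le K}g(h)\big(g'(h)-g'(h')\big)\,p_t(s_N+h)\,p_t(s_N+h')\,dh\,dh' .$$
We claim that for any finite set of vectors $N$ there is one sequence $t\to0$ along which all these $\Delta(N)$ are $O(t^{K+1})$.

Let $n_*$ bound their sizes $|s_N|$, and let $\alpha\le1$ be a common Hölder exponent of the kernels. For small $t_0$ put $\eta=t_0^{(K+2)/\alpha}$. For $t\in[t_0,2t_0]$, consider the logs $s$ with the same sequence of types as $s_N$, with initial events in $(0,\eta)$ and burst events in $(t-\eta,t)$. They have measure at least $c\eta^{n_*}$ for some $c>0$.

Choose an integer $K'\ge K+2+n_*(K+2)/\alpha$, and set
$$\rho_t(s)=\int_{|h|>K'}(1+g'(h))\,p_t(s+h)\,dh .$$
The integral of $\rho_t(s)$ over these pairs $(t,s)$ is at most a constant times the probability of more than $K'$ events in $[0,2t_0]$. In the ordered case this uses the interpretation of $p_t(s+(B,t)+h)$ from Section 3.1. By (2), the average of $\rho_t(s)$ is $O(t_0^{K+2})$.

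We can therefore choose one $t\in[t_0,2t_0]$, and one $s$ for each $N$, such that (7) holds and $\rho_t(s)=O(t^{K+1})$. The other errors in replacing (7) by $\Delta(N)$ are as follows.

- Logs with $K<|h|\le K'$ have measure $O(t^{K+1})$, and the integrands are bounded on them.
- Logs with $|h|\le K$ and an event outside $(\eta,t-\eta)$ contribute $O(\eta)$.
- On the remaining logs, replacing $s$ by $s_N$ changes the integrands by $O(\eta^\alpha)$, by (R2).

This proves the claim.

*Step 2: combining burst lengths.* Finitely many linearly independent functions are already independent on a finite set. So by Lemma 2, for every $J\ge1$ and real $y$ there is a finitely supported $\beta$ such that, for all $d,j,k\le J$,
$$\sum_n\beta(n)\,n^dw_j(n)w_k(n)=\begin{cases}y^{j+k}&\text{if }d=0\text{ and }j,k\le1,\\0&\text{otherwise.}\end{cases}$$
Thus, for any polynomials $P,R,R'$ of degree at most $J$,
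$$\sum_n\beta(n)P(n)\Big(\sum_jR_jw_j(n)\Big)\Big(\sum_kR'_kw_k(n)\Big)=P(0)(R_0+yR_1)(R'_0+yR'_1).\tag{8}$$

The integrand of $\Delta(N)$ depends on $N$ only through the factors (3) and, in the ordered case, through $g'=\mu_B+R^B_1/R^B_0$. Apply (8) to $N_r$ with $y=y_{C_r}$, keeping the earlier burst lengths fixed. Then apply it to $N_{r-1}$, and continue down to $N_1$.

When $N_l$ is treated, the factors of later types already have the form $R_0+yR_1$. Together with $g'(h)-g'(h')$, they form a polynomial $P$ of degree at most $2r+1$ in $N_l$. The degree of $R^{C_l}$ is bounded in terms of $K$ and $N_1,\dots,N_{l-1}$. So at each step $J$ can be chosen independently of $t,h,h'$.

The result is a finite linear combination of the values $\Delta(N)$, with coefficients independent of $t$. It equals
$$\iint_{|h|,|h'|\le K}X_A(h)\big(X_B(h)-X_B(h')\big)\,W(h)\,W(h')\,dh\,dh',$$
where $W(h)=p_t(s_0+h)\prod_{C\in\mathbf S}(1+y_CX_C(h))$.

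This is $ff_{AB}-f_Af_B$ times the square of the normalizing constant of $E_t$. That constant is bounded below, as the term $h=\emptyset$ shows. The polynomial $ff_{AB}-f_Af_B$ does not involve $y_A$ or $y_B$, and has degree at most two in each other variable. Apply Step 1 to the finitely many $N$ needed for $y\in\{0,1,2\}^{\mathbf S}$, and interpolate. ∎

For a cut $\chi=(\mathbf O_1,\mathbf O_2)$, define
$$\Gamma_\chi(f)=\sum_{V\in\mathbf O_1,\;W\in\mathbf O_2}\big(f_{VW}(0)-f_V(0)f_W(0)\big).$$
For our $f$, this is the covariance under $E_t$ between the total inputs of the two sides.

**Lemma 4.** *There is a positive integer $e$, depending only on $|\mathbf O|$, with the following property. On any bounded set of multi-affine polynomials with $f(0)=1$,*
$$\Big|\prod_\chi\Gamma_\chi(f)\Big|^e\le\mathrm{const}\cdot\|ff_{AB}-f_Af_B\|,$$
*where $\|\cdot\|$ is the largest absolute value of a coefficient.*

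*Proof.* Let $f$ be a complex multi-affine polynomial with $f(0)=1$ and $ff_{AB}=f_Af_B$. Its irreducible factors involve disjoint sets of variables.

Suppose that one factor
$$\phi=\phi_0+\phi_1y_A+\phi_2y_B+\phi_3y_Ay_B$$
involves both $y_A$ and $y_B$. The identity gives $\phi_0\phi_3=\phi_1\phi_2$, and so
$$\phi_0\phi=(\phi_0+\phi_1y_A)(\phi_0+\phi_2y_B).$$
Here $\phi_0\ne0$ because $f(0)=1$. The irreducible polynomial $\phi$ must divide one of the two factors on the right. This is impossible, since each lacks a variable of $\phi$.

Hence $f$ factors along some cut $\chi$, and then $\Gamma_\chi(f)=0$. By Hilbert's Nullstellensatz, a power of $\prod_\chi\Gamma_\chi$ lies in the ideal generated by the coefficients of $ff_{AB}-f_Af_B$, viewed as polynomials in the coefficients of $f$. The inequality follows. ∎

### 4.4 A crossed cut is correlated

**Lemma 5.** *In a regular CEM, every crossed cut $\chi$ has a number $M_\chi$, independent of $K$, with the following property. If $K\ge M_\chi$, then $\Gamma_\chi(f)\ge c\,t^{M_\chi}$ for some $c>0$ and all small $t$.*

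*Proof.* Drop the constants in (6), which do not affect covariances. Let $X$ and $Y$ be the total inputs of the two sides.

Let $E^0$ refer to the process in which the free types are generated as usual while the $\mathbf Z$ events are fixed to be $s_0$. Put
$$\Pi=\prod_{\substack{I\text{ into }\mathbf Z\\ \text{with a free cause}}}(1-Q_I(t)),\qquad[\varphi]=E^0\big(\Pi\varphi\,;\,|h|\le K\big).$$
By (1), $E_t\varphi=[\varphi]/[1]$, and $[1]\to1$. So it suffices to bound $[XY][1]-[X][Y]$ from below.

*Diagrams.* Expand $\Pi$, $\Pi X$, $\Pi Y$ and $\Pi XY$ as sums over sets of distinct *terminals*. There are three kinds:

- a *marked event*, of a free type in $\mathbf O$, with weight $1$;
- a *marked instance* into $\mathbf Z$ with a free cause, with weight $q_I(t)$;
- a *void instance* into $\mathbf Z$ with a free cause, with weight $-Q_I(t)$.

Each terminal lies on the side of its type, or of its effect type. The factor $X$ supplies one marked terminal on side 1, and $Y$ supplies one on side 2.

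The *ancestors* of a terminal are the marked event itself, or the free causes of the instance, together with their free causes recursively. A *diagram* is a set of terminals with all their ancestors, each ancestor carrying a time and an explanation. No instance explains two events. The weight of a diagram is the product of the weights of its explanations and terminals.

Given that the $k\le K$ events of a diagram occur with these explanations, all other spontaneous events and instances keep their laws. As in (2), the total number of free events then exceeds $K$ with probability $O(t^{K+1-k})$. Diagrams with $k$ events have bounded weight and measure $O(t^k)$. So, up to $O(t^{K+1})$, each of the four brackets is the integral of the weights of the diagrams with the appropriate marks and at most $K$ events.

Consequently, up to $O(t^{K+1})$, the quantity $[XY][1]-[X][Y]$ is an integral over pairs of diagrams $(d,d')$ with at most $K$ events in total. The side 1 mark is in $d$. The side 2 mark is either in $d$, with sign $+$, or in $d'$, with sign $-$.

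*Disconnected pairs cancel.* Form a graph on the events of both diagrams, with three kinds of edges:

1. Join each event to its free causes.
2. Join the free causes of each terminal to one another.
3. Join an event of $d$ to an event of $d'$ if the same instance explains both. Such an instance has only initial events as causes.

Suppose that the two marks lie in different components. Take the component of the side 2 mark, and exchange its parts in $d$ and $d'$, along with their terminals. The edges of the third kind ensure that the result is again a pair of diagrams. This operation is a measure-preserving involution that keeps the weight and reverses the sign. So only pairs with connected marks remain.

*Costs.* Give a spontaneous event cost $1$, and an event generated by mechanism $m$ cost $1+\kappa_m$. A marked instance of $m$ costs $\kappa_m$ and a void instance costs $1+\kappa_m$. Marking an event costs nothing. By (R2), the pairs of a given combinatorial shape and total cost $a$ contribute $O(t^a)$. There are finitely many shapes.

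A *bridge* is a diagram with exactly two terminals, marked and on opposite sides, that have a common ancestor. To construct bridges we use *merging*: whenever two events are explained by the same instance, identify them, and repeat. This identifies events with identical derivations. It creates no cycle, so times can be reassigned in order of derivation depth.

A bridge exists because the cut is crossed. Start with a spontaneous event of a type in $F(V)\cap F(W)$, with $V$ and $W$ on opposite sides, and follow the two directed paths. Supply all other causes by initial events or new spontaneous events, and merge.

Let $M_\chi$ be the least cost of a bridge. A bridge of this cost has at most $M_\chi\le K$ events. Paired with the empty diagram, it contributes at least $c\,t^{M_\chi}$. To see this, keep its event times a fixed fraction of $t$ away from each other and from $0$ and $t$, and use (R2).

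*All other connected pairs cost more than $M_\chi$.* Colour each event with the sides of the terminals of which it is an ancestor. Every event has at least one colour.

Suppose first that some event has both colours. Choose two terminals witnessing this, keep only them and their ancestors, and make both marked. This gives a bridge. If the pair had a void instance, the cost has dropped by at least one. If it had none, the pair was already a bridge together with the empty diagram, and its contribution is positive.

Suppose next that no event has both colours. The marks are connected, so some edge joins events of different colours. Edges of the first two kinds join events that share a colour. Hence there are events in $d$ and $d'$, of different colours, explained by the same instance. For each, choose a terminal of which it is an ancestor. Keep these two terminals and their ancestors, make both marked, and merge. This gives a bridge with at least one event fewer than the pair, so again the cost has dropped by at least one.

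Thus every remaining contribution of cost $M_\chi$ is positive, and none has lower cost. The other contributions and the truncation error are $o(t^{M_\chi})$. ∎

*Proof of Theorem 2.* One direction is Theorem 1. For the other, suppose that a connecting walk exists and that the independence holds.

By Lemma 1, every cut is crossed. Put $M=\sum_\chi M_\chi$ and choose $K\ge eM$, with $e$ from Lemma 4. Lemma 5 gives
$$\Big(\prod_\chi\Gamma_\chi(f)\Big)^e\ge c\,t^{eM}\quad\text{for all small }t.$$
By Lemmas 3 and 4, the left side is $O(t^{K+1})$ along a sequence $t\to0$. This is a contradiction. ∎

Some condition on short delays is necessary. Consider $A\leftarrow U\to B$ with no other edges, where the delay to $A$ lies in $[2,3]$ and the delay to $B$ lies in $[0,1]$. A $U$ event whose $B$ effect is still pending has left no trace in the log of $A$ and $B$. By the independence properties of the Poisson process, $A\not\to B\mid\emptyset$ holds despite the connecting walk.

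## 5 Independence test

Because Theorem 2 has no exceptional parameters, it gives uniform guarantees by compactness.

Fix $\mathcal D$, a subset of observed types, and $\rho\in(0,1)$. Fix a finite list of candidate mechanisms. For each candidate, fix a family of kernels that satisfy (R2), compact in the uniform norm on $[0,T]^{pa(m)}$. For loops at observed types, require these kernels to be positive at zero.

Let $\Theta$ be the class of models with the following properties.

- All rates lie in $[\rho,1/\rho]$.
- Each candidate mechanism has kernel $\gamma_mq_m$, with $q_m$ in its family and *strength* $\gamma_m\in[0,1]$. Strength zero means that the mechanism is absent.
- Every observed type is self-exciting, with loop strength at least $\rho$.
- No mechanism that is present has two causes in the strongly connected component of its effect.

Let $G_\varepsilon$ be the graph of the mechanisms of strength at least $\varepsilon$.

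**Theorem 3.** *Fix $\varepsilon>0$, observed $A,B,\mathbf S$, and either notion of separation. There are constants $c,c'>0$ and a test based on $n$ independent logs with the following property. For every model in $\Theta$, with probability at least $1-c'e^{-cn}$, the test answers "independent" if $A$ and $B$ are separated by $\mathbf S$ in $G$, and "dependent" if they are connected given $\mathbf S$ in $G_\varepsilon$.*

*Proof.* The class $\Theta$ is compact, since its last condition survives the deletion of mechanisms. The density (1) is pointwise continuous in the parameters. By Scheffé's lemma, the law of the observed log is continuous in total variation.

The models that are separated in $G$ form a closed set, because deleting mechanisms preserves separation. The models that are connected in $G_\varepsilon$ also form a closed set. We may assume that both are nonempty. By Theorem 2, the two sets of observed laws are disjoint. They are compact, so their total variation distance $a$ is positive.

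Take finite $a/10$-nets of both sets. For each pair of net points from different sets, take an event that attains their distance. Any two laws from different sets then differ by at least $0.8a$ on one of these finitely many events.

Answer "independent" if and only if some separated model matches all the empirical frequencies of these events within $a/4$. The answer is correct whenever the frequencies are within $a/4$ of their true values. Hoeffding's inequality completes the proof. ∎

No strong faithfulness assumption is made, and arbitrarily weak mechanisms and hidden common causes are allowed. The analogous statement fails for linear Gaussian networks, even with positive coefficients, by the example in Section 1. Theorem 3 is an existence statement: it gives neither explicit constants nor an efficient procedure.

## 6 Causal structure learning

Consider the deletion rule of EPC [1], with local independence as its test. Start with all edges between distinct observed types. Delete $A\to B$ if $A\not\to B\mid\mathbf S$ holds for some observed set $\mathbf S$.

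For a graph $H$ on $\mathcal D$, let $\overline H$ be the graph on the observed types that has $A\to B$, for $A\ne B$, exactly when no observed set δ-separates $B$ from $A$ in $H$.

**Theorem 4.** *Consider a regular CEM whose observed types are self-exciting.*

1. *With an independence oracle, the algorithm returns $\overline G$. This graph contains $A\to B$ whenever $G$ has a directed path from $A$ to $B$ with no observed inner vertex. If no type is hidden, it is $G$ without its loops.*
2. *For models in $\Theta$, with the tests of Theorem 3, the output $\widehat G$ satisfies $\overline{G_\varepsilon}\subseteq\widehat G\subseteq\overline G$, except with a probability that is exponentially small in $n$, uniformly over $\Theta$.*

*Proof.* By Theorem 2, the oracle reports exactly the separations of $G$. A directed path with no observed inner vertex is connecting for every observed $\mathbf S$.

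Suppose that no type is hidden, and take $\mathbf S=\mathcal D\setminus\{A,B\}$. The last edge of a connecting walk starts at a free type, and the only free type is $A$. So this set separates unless $A\to B$ is an edge. This proves the first statement. The second follows from Theorem 3 and a union bound over the finitely many tests. ∎

## 7 Conclusions

In a regular Causal Event Model with self-exciting conditioning types, independence between event streams coincides with separation in the causal graph. This holds for all parameter values, with conjunctive causes, cycles and hidden types. For these models and independence relations, faithfulness need not be assumed.

Two restrictions remain. The proof finds dependence near the start of a log, so it does not settle the question for a stationary process observed without its beginning. It also needs the loops for Lemma 2, and we do not know whether the theorem holds without them.

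## References

1. Lemeire, J., Meganck, S., Zimmermann, A., Dhollander, T.: Detecting marginal and conditional independencies between events and learning their causal structure. ECSQARU (2013)
2. Spirtes, P., Glymour, C., Scheines, R.: Causation, Prediction, and Search. Springer (1993)
3. Meek, C.: Strong completeness and faithfulness in Bayesian networks. UAI (1995)
4. Boeken, P., Forré, P., Mooij, J.M.: Are Bayesian networks typically faithful? arXiv:2410.16004
5. Robins, J.M., Scheines, R., Spirtes, P., Wasserman, L.: Uniform consistency in causal inference. Biometrika **90** (2003)
6. Uhler, C., Raskutti, G., Bühlmann, P., Yu, B.: Geometry of the faithfulness assumption in causal inference. Annals of Statistics **41** (2013)
7. Wellman, M.P., Henrion, M.: Explaining "explaining away". IEEE Transactions on Pattern Analysis and Machine Intelligence **15** (1993)
8. Becker, A., Geiger, D., Meek, C.: Perfect tree-like Markovian distributions. UAI (2000)
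9. Fallat, S., Lauritzen, S., Sadeghi, K., Uhler, C., Wermuth, N., Zwiernik, P.: Total positivity in Markov structures. Annals of Statistics **45** (2017)
10. Didelez, V.: Graphical models for marked point processes based on local independence. Journal of the Royal Statistical Society B **70** (2008)
11. Mogensen, S.W., Hansen, N.R.: Markov equivalence of marginalized local independence graphs. Annals of Statistics **48** (2020)
12. Mogensen, S.W.: Faithful graphical representations of local independence. arXiv:2310.13796
13. Mogensen, S.W.: Causal screening in dynamical systems. UAI (2020), arXiv:1909.13186
14. Shpilka, A., Volkovich, I.: On the relation between polynomial identity testing and finding variable disjoint factors. ICALP (2010)
15. Ginibre, J.: General formulation of Griffiths' inequalities. Communications in Mathematical Physics **16** (1970)
16. Daley, D.J., Vere-Jones, D.: An Introduction to the Theory of Point Processes, Vol. I. 2nd edn. Springer (2003)
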